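# The Price of a Wrong Latent Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable methods for latent causal discovery search for a sparse hierarchy whose non-linear mechanisms reproduce the observed distribution. We ask how much rougher the mechanisms must be when the graph is wrong but the fit is exact. We answer this for positive smooth mechanisms on the circle, every true hierarchy, and every candidate with a single root. The loss of smoothness equals the exponent at which hidden state spaces must grow to convert tensor networks on one graph into tensor networks on the other. For one pair of hierarchies on six measured variables, it is exactly the matrix multiplication exponent $\omega$. We also obtain sharp smoothness thresholds for recovering a hierarchy as the sparsest exact fit.

## 1 Introduction

Latent hierarchical models explain dependence among measured variables through several layers of hidden causes. With linear mechanisms, ranks of covariance matrices reveal the structure (Silva et al., 2006; Huang et al., 2022).

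Prashant et al. (2025) treat non-linear mechanisms. Their theory counts separating latent variables by the rank of a Jacobian. It assumes that every latent set has a sufficient statistic of the same dimension (their Condition 3(ii)), which they suggest may be unnecessary. Their algorithm does not enforce this assumption. It fits neural mechanisms, requires two pure children per latent variable, and penalizes edges.

Some restriction is needed, because one unrestricted latent variable can encode all the others (Evans, 2016). The true graph could still be favored if such encodings require rough mechanisms. This leads to our question:

> If a wrong hierarchy reproduces the observed distribution exactly, how much more complicated must its mechanisms be?

We measure a mechanism by the Fourier degree needed to approximate it. If degree $N$ suffices on the true graph and the candidate needs degree $N^\kappa$, we call $\kappa$ the *price* of the candidate. We make three contributions.

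1. For every candidate with a single root, the price equals a finite-dimensional algebraic exponent in which positivity and normalization play no role (Theorem 1).
2. The price of fitting three independent pairs with one of the benchmark trees of Prashant et al. is exactly $\omega$ (Theorem 2). Counting separators predicts $2$, and is right if and only if $\omega=2$.
3. We find the exact smoothness at which a single factor fits a generic hierarchy. For a broad class of hierarchies, we also find the sharp threshold below which every fitting graph contains the true one (Theorem 3).

## 2 Related Work

**Non-linear Latent Structure:** Kong et al. (2023) identify hierarchies whose latent variables are functions of the measurements. Li et al. (2026) use the rank of a cross-Hessian, assuming conditional scores that are affine in the latent variables. Chen et al. (2024) use tensor ranks for discrete variables. These works give conditions that exclude wrong graphs. We determine what it costs to admit one.

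**Dimension and Smoothness:** The idea that dimension can be traded against smoothness goes back to Vitushkin (1954). Bailey and Telgarsky (2018) quantify a related trade-off for space-filling generative networks, which approximate their target. Our representations are exact and respect a prescribed graph. Correcting an approximation with ever faster oscillations is an idea of Nash (1954). Bounding the spectrum of a smooth kernel by polynomial approximation is classical (Little and Reade, 1984).

**Tensor Network Conversion:** The closest algebraic work is Garzón Mora and Haase (2026), who define and bound containment exponents for tree tensor networks. Our Definition 3 is a variant for DAGs, with bounded coefficients and all ancestral subgraphs. Chitambar et al. (2008) observed that three entangled pairs form the matrix multiplication tensor, and Christandl et al. (2020) used such conversions to change network representations. The relation between cuts, disjoint paths and ranks is standard (Cui et al., 2016). What is new here, to our knowledge, is that conversion exponents govern the smoothness of exact causal models.

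## 3 Smooth Latent Hierarchical Causal Models

Fix measured variables $X=\{x_1,\dots,x_n\}$ with $n\ge2$. A *hierarchy* is a DAG on $X$ and some latent variables, in which measured variables have no children and the following condition of Prashant et al. holds. A child is *pure* if it has only one parent.

**Condition 1.** (i) Every latent variable has two or more pure children. (ii) For each latent variable, all directed paths from it to $X$ have one common length.

This length is the *layer* of the variable. Write $Z^1$ for the first layer. Each layer is at most half as large as the one below, so there are fewer than $m:=2n$ vertices. A hierarchy is *rooted* if exactly one vertex has no parent. The *star* is the rooted hierarchy with one latent variable.

Each vertex $v$ takes a value $y_v$ in $\mathbb R/\mathbb Z$. A *model* $\theta$ assigns to each $v$ a strictly positive $C^\infty$ conditional density $\theta_v(y_v\mid y_{\mathrm{Pa}(v)})$. Conditional quantiles turn these into structural equations on $[0,1)$ with independent noises. The observed density is
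$$p_\theta=\int\prod_v\theta_v\,dz,$$
where the integral runs over the latent values.

**Additional Notation:** Put $e(u)=\exp(2\pi iu)$ and $\|f\|=\sum_\xi|\hat f(\xi)|$. Frequencies are measured in the maximum norm, which also defines the *degree* of a trigonometric polynomial. The operator $P_N$ truncates to degree $N$. For nonempty $S\subseteq X$, the set $\mathrm{An}(S)$ consists of $S$ and its ancestors, and $G_S$ is the subgraph it induces.

**Definition 1 (Bandwidth and Order).** Let
$$E_\theta(N)=\max_v\|\theta_v-P_N\theta_v\|,\qquad b_\theta(\varepsilon)=\min\{N\in\mathbb N,\ N\ge1:E_\theta(N)\le\varepsilon\}.$$
A model has *order* $s\ge1$ if $b_\theta(\varepsilon)=O(\log^s(1/\varepsilon))$.

Order $s$ is the Gevrey class $s$. Order $1$ means real analytic, and larger orders allow rougher mechanisms. The $C^\infty$ requirement says exactly that $E_\theta$ decays faster than every power.

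**Definition 2 (Price).** The price $\kappa(G,H)$ is the infimum of all $\kappa\ge1$ with the following property. For every model $\theta$ on $G$, there are a model $\theta'$ on $H$ and a constant $C$ such that
$$p_{\theta'}=p_\theta\qquad\text{and}\qquad b_{\theta'}(\varepsilon)\le C\,b_\theta(\varepsilon^C)^\kappa\quad(0<\varepsilon\le1/2).\tag{1}$$

In particular, (1) turns order $s$ into order $\kappa s$.

## 4 Exact Simulation Theory

**Intuition:** A latent variable whose mechanisms have degree $N$ behaves like a discrete variable with about $N$ states. A smooth model is therefore a sum of discrete networks of growing size and rapidly shrinking amplitude. We convert each network to the new graph and move it to unused latent frequencies. The converted networks may have negative or complex entries, but they are small enough to be added to a positive starting model.

A *tensor network* on $G_S$ gives each vertex a finite state set and a complex array $A_v$, indexed by the states of $v$ and its parents. Its tensor is $\prod_vA_v$ summed over the latent states. Let $\mathcal T_G^S(N,M,B)$ be the set of tensors obtained with $N$ states per measured variable, at most $M$ states per latent variable, and entries of modulus at most $B$. This set is compact.

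**Definition 3 (Conversion Exponent).** A number $\tau\ge1$ is a conversion exponent for $(G,H)$ if, for some $C$,
$$\mathcal T_G^S(N,N,1)\subseteq\mathcal T_H^S(N,CN^\tau,N^C)\qquad\text{for all nonempty }S\subseteq X\text{ and all }N\ge2.$$
The infimum of these numbers is $\tau(G,H)$.

**Theorem 1.** *Let $G$ be any hierarchy and $H$ a rooted hierarchy. Then*
$$\kappa(G,H)=\tau(G,H).$$
*Every conversion exponent is attained in (1), and $\max(1,|Z^1(G)|)$ is always a conversion exponent.*

The proof rests on three lemmas, which need two more notions. A *signed model* has real kernels with $\|\theta_v\|<\infty$ and $\int\theta_v\,dy_v=1$, but need not be positive. A *polynomial network* on $G_S$ is a family of complex trigonometric polynomials $f_v(y_v,y_{\mathrm{Pa}(v)})$, for $v\in\mathrm{An}(S)$. Its *value* is $\int\prod_vf_v\,dz$ and its *weight* is $\prod_v\|f_v\|$. It is *centered* if $\int f_x\,dy_x=0$ for all $x\in S$.

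**Lemma 1 (Starting Model).** *Let $H$ be rooted and $0<c_0\le1\le W_0$. There are $\delta\in(0,1)$ and $C$ such that the following holds for all $N\ge2$. Every density $q$ of degree at most $N$, with $q\ge c_0$ and $\|q\|\le W_0$, equals $p_\theta$ for a model on $H$ of finite degree with $\theta_v\ge\delta$ and $\|\theta_v\|\le N^C$.*

**Lemma 2 (Insertion).** *There is an integer $K=K(n)\ge2$ with the following property. Let $\theta$ be a signed model on a rooted $H$, of degree at most $D$ and with norms at most $W$, where $D\ge1$ and $W\ge2$. Let $F$ be a sum of at most $m2^n$ values of centered networks on subgraphs $H_S$, each of degree at most $D$ and weight at most $\eta\le W^{-K}$. Then some signed model $\theta'$ of degree at most $KD$ satisfies*
$$p_{\theta'}=p_\theta+\operatorname{Re}F,\qquad\|\theta'_v-\theta_v\|\le\eta^{1/(4m)}.$$

Let $B_{S,N}(p)$ be the array of coefficients $\hat p(\xi)$ with $N<\xi_x\le2N$ for $x\in S$ and $\xi_x=0$ otherwise.

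**Lemma 3 (Planting).** *There is an integer $c=c(n)\ge1$ with the following property. Let $N\ge2$, and let $\theta$ be a signed model of degree at most $N$ on any hierarchy $G$. For $\Psi\in\mathcal T_G^S(N,N,1)$ and $0<a\le1$, some signed model $\theta'$ of degree at most $cN$ satisfies*
$$B_{S,N}(p_{\theta'})=a\Psi,\qquad\|\theta'_v-\theta_v\|\le N^ca^{1/m}.$$

**Discussion:** Lemmas 1 and 2 assemble a sequence of tensor conversions into one smooth model, which gives $\kappa\le\tau$. Lemma 3 hides a sequence of hard tensors inside one smooth model, which gives $\kappa\ge\tau$.

We now compute the price for two small graphs. Let $G_\triangle$ have three independent latent variables, with
$$z_1\to x_2,x_3,\qquad z_2\to x_4,x_5,\qquad z_3\to x_6,x_1.$$
Let $H_\triangle$ be the tree in Figure 4(b) of Prashant et al. It has a root with children $u_1,u_2,u_3$, and edges $u_i\to x_{2i-1},x_{2i}$.

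Write $\langle N,N,N\rangle$ for the tensor of $N\times N$ matrix multiplication. Then $\omega$ is the infimum of all $a$ for which its complex rank is $O(N^a)$. Let $\omega_{\rm bit}\ge2$ be the corresponding exponent for the size of non-uniform Boolean circuits that compute the integer product of two $0/1$ matrices.

**Theorem 2.** *(i) $\kappa(G_\triangle,H_\triangle)=\omega$.*

*(ii) Put $\varphi(u)=15/(17-8\cos2\pi u)$ and*
$$p^*(x)=\varphi(x_2-x_3)\,\varphi(x_4-x_5)\,\varphi(x_6-x_1).$$
*The infimum $t^*$ of the orders of models on $H_\triangle$ with density $p^*$ satisfies $\omega_{\rm bit}\le t^*\le\omega$.*

Letting the root carry all three latent variables gives order $3$ for $p^*$. Strassen's (1969) algorithm gives a smoother exact model, of order $2.81$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026) gives every order above $9/4$. Conversely, every smooth fit of this one density yields a correspondingly fast circuit for matrix multiplication.

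## 5 Consequences for Differentiable Causal Discovery

### 5.1 Separators and Spectral Decay

For disjoint $S,T\subseteq X$, let $r_G(S,T)$ be the least number of vertices meeting every $S$–$T$ path in the moral graph of $G_{S\cup T}$. It is zero if either set is empty. This is the minimum d-separator size (Lauritzen et al., 1990), except that measured vertices may also be cut.

Let $\nu_p(\varepsilon)$ count the singular values above $\varepsilon$ of the matrix $(\hat p(\xi_S,\xi_T,0))$, which represents the marginal density on $S\cup T$ as an integral operator. Define
$$\gamma_p(S,T)=\limsup_{\varepsilon\to0}\frac{\log\nu_p(\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Condition 2 (Spectral Faithfulness).** The model $\theta$ on $G$ has order $s$, and $\gamma_{p_\theta}(S,T)=s\,r_G(S,T)$ for all disjoint $S,T$.

Let $\mathcal B_s(G)$ be the space of models for which every norm $\|\theta_v\|_s=\sum_\xi|\hat\theta_v(\xi)|\exp(|\xi|^{1/s})$ is finite.

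**Proposition 1.** *(i) Every model of order $t$ on $H$ has $\gamma_{p_\theta}\le t\,r_H$. (ii) Condition 2 holds on a dense $G_\delta$ subset of $\mathcal B_s(G)$.*

Say that $H$ *fits at order $t$* if some model of order $t$ on $H$ has the true density. Under Condition 2, this requires
$$s\,r_G(S,T)\le t\,r_H(S,T)\qquad\text{for all disjoint }S,T.\tag{2}$$
Hence $\kappa(G,H)\ge\max r_G/r_H$ for rooted $H$, where the maximum is over nonempty $S,T$.

For $(G_\triangle,H_\triangle)$ this bound equals $2$. The set $\{x_1,x_2\}$ and its complement attain it. A larger ratio needs $r_G=3$ and $r_H=1$. The first forces $|S|=|T|=3$, and no single vertex of $H_\triangle$ separates two such sets. So the separator bound is tight for this pair exactly when $\omega=2$.

### 5.2 The Sparsest Exact Fit

An idealized population version of the objective of Prashant et al. selects the hierarchy with the fewest edges among those that fit. Its success depends on the order allowed.

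**Theorem 3.** *Let the true model on $G$ satisfy Condition 2 with order $s$, and let $k=|Z^1(G)|\ge1$.*

*(i) The star fits at order $t$ if and only if $t\ge ks$. Every rooted hierarchy fits at order $ks$.*

*(ii) Suppose $G$ is rooted and each latent variable has at most three pure children. If a hierarchy $H$ with in-degrees at most $\Delta\ge1$ fits at an order $t<(1+1/\Delta)s$, then $H$ contains $G$, up to relabeling latent variables.*

*(iii) For every $\Delta\ge1$ there are a hierarchy $G$ as in (ii) and a hierarchy $H$ with fewer edges and maximum in-degree $\Delta$, such that $H$ fits at order $(1+1/\Delta)s$. For this pair, $\kappa(G,H)=1+1/\Delta$.*

In-degrees never exceed $n/2$. So each graph in (ii) is the unique sparsest fit whenever $s\le t<(1+2/n)s$, with no assumption of sufficient statistics or invertibility. For $\Delta\ge2$, the examples in (iii) have $n=6\Delta+3$. The guaranteed window therefore cannot be wider than a constant multiple of $s/n$.

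## 6 Conclusion

The smoothness lost by fitting a wrong rooted hierarchy is a tensor conversion exponent. It can be an integer, a fraction arbitrarily close to one, or the exponent of matrix multiplication. Selection by sparsity recovers the true graph only if the mechanisms allowed are not much rougher than the true ones.

The results concern exact population fits with periodic mechanisms, and do not address finite samples or optimization. The price is a worst case over all smooth models. For the specific density $p^*$, we prove only the two bounds in Theorem 2(ii). We also do not know whether Theorem 3(ii) needs its limit of three pure children.

## A Proofs

### A.1 Auxiliary Lemmas

The norm $\|\cdot\|$ dominates the supremum norm, is submultiplicative, and does not increase when a variable is integrated out. By telescoping, signed models with norms at most $W$ satisfy
$$\|p_\theta-p_{\theta'}\|\le mW^m\max_v\|\theta_v-\theta'_v\|.\tag{3}$$
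The truncation $P_N\theta$ of a signed model is again a signed model.

Write each measured kernel as $1+(\theta_x-1)$ and expand. In each term, the latent variables that are not ancestors of a selected measured variable integrate to one. Thus
$$p_\theta=1+\sum_{\emptyset\ne S\subseteq X}p_\theta^S,\tag{4}$$
where $p_\theta^S$ is the value of the centered network on $G_S$ with measured factors $\theta_x-1$ and latent factors $\theta_z$. Every frequency of $p_\theta^S$ has support exactly $S$.

**Lemma 4 (Sampling).** *For each $x\in S$, fix a set $I_x$ of $N$ integers.*

*(a) If a polynomial network has degree at most $D$ and norms at most $B$, the Fourier coefficients of its value on $\prod_xI_x$ form a tensor in $\mathcal T_G^S(N,mD+1,B)$.*

*(b) Suppose $I_x\subseteq[-D,D]$ and $\Psi\in\mathcal T_G^S(N,M,B)$. Some polynomial network has a value with coefficients $\Psi$ on $\prod_xI_x$ and zero elsewhere. Its degree is at most $\max(D,mM)$, its norms are at most $BNM^m(mM+1)$, and the $y_x$-frequencies of $f_x$ lie in $I_x$.*

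*Proof.* We may take $D$ and $M$ to be integers.

(a) The integrand has degree at most $mD$ in each latent value. So each integral equals the average over $mD+1$ equally spaced points. Use these points as states. For latent $v$, take the values of $f_v/(mD+1)$ as the array. For measured $x$, take the Fourier coefficients of $f_x$ in $y_x$.

(b) Pad all latent state sets to $\{0,\dots,M-1\}$ with zero entries, and set
$$L_a(y)=\frac1M\sum_{l=0}^{M-1}e\big(l(y-a/M)\big),\qquad R_a(y)=\sum_{l=0}^{mM}e\big(-l(y-a/M)\big).$$
We have $L_a(a'/M)=\mathbf 1\{a=a'\}$. Also $\int R_ag=g(a/M)$ whenever $g$ has frequencies in $[0,mM]$. Hence, for $d\le m$,
$$\int R_aL_{a_1}\cdots L_{a_d}=\mathbf 1\{a=a_1=\dots=a_d\}.$$
For latent $v$, define
$$f_v=\sum_{a_v,\,a_{\mathrm{Pa}(v)}}A_v(a_v,a_{\mathrm{Pa}(v)})\,R_{a_v}(y_v)\prod_{u\in\mathrm{Pa}(v)}L_{a_u}(y_u).$$
For measured $v$, index the states by $I_v$ and replace $R_{a_v}(y_v)$ by $e(a_vy_v)$. Integration now performs the tensor contraction. The norm bound follows from $\|L_a\|=1$ and $\|R_a\|=mM+1$. ∎

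**Lemma 5 (Modulation).** *Let $\theta$ be a signed model on $G$ with norms at most $W$. Let $f$ be a centered network on $G_S$ with value $F$ and weight $\eta$. Suppose both have degree at most $D$, a positive integer. There is a signed model $\theta'$ of degree at most $3^m(m+2)D$, equal to $\theta$ outside $\mathrm{An}(S)$, with $\|\theta'_v-\theta_v\|\le2\|f_v\|$ on $\mathrm{An}(S)$, and with the following properties.*

*(a) If $\deg\theta\le N$ and each $f_x$ has all its $y_x$-frequencies in $(N,2N]$, then $B_{S,N}(p_{\theta'})=B_{S,N}(F)$.*

*(b) If $G$ is rooted, then*
$$p_{\theta'}=p_\theta+2\operatorname{Re}F+\sum_{S\subsetneq U\subseteq X}2\operatorname{Re}F_U,$$
*where $F_U$ is the value of a centered network on $G_U$ of degree at most $D$ and weight at most $\eta W^m$.*

*Proof.* Put $\Lambda=mD+1$. For each latent $z\in\mathrm{An}(S)$, list its children in $\mathrm{An}(S)$ as $v_1,\dots,v_d$, where $d\ge1$. Set
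$$\lambda_{z,v_l}=3^{l-1}\Lambda,\qquad\lambda_{z,z}=-\sum_{l=1}^d3^{l-1}\Lambda.$$
For $v\in\mathrm{An}(S)$, let $\chi_v=e(\sum_z\lambda_{z,v}y_z)$, summing over latent $z\in\{v\}\cup\mathrm{Pa}(v)$. Then $\prod_v\chi_v=1$. Define
$$\theta'_v=\theta_v+\chi_vf_v+\overline{\chi_vf_v}.$$
The added terms have mean zero in $y_v$. For latent $v$ this holds because $|\lambda_{v,v}|>D$, and for measured $v$ because $f$ is centered. So $\theta'$ is a signed model with the stated bounds.

Expand $p_{\theta'}^U$ in (4). At each vertex, let $\sigma_v\in\{0,1,-1\}$ record the choice of the old factor, $\chi_vf_v$, or its conjugate. Set $\sigma_v=0$ outside $\mathrm{An}(S)\cap\mathrm{An}(U)$. We claim that a term vanishes unless $\sigma$ is constant along every edge of $G_S$.

Fix $z,v_1,\dots,v_d$ as above. If $z\notin\mathrm{An}(U)$, its children are also outside $\mathrm{An}(U)$, so all their signs are zero. Otherwise, every $y_z$-frequency of the integrand lies within $mD<\Lambda$ of
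$$\Lambda\sum_l3^{l-1}(\sigma_{v_l}-\sigma_z).$$
The integral over $y_z$ vanishes unless this sum is zero. In that case every difference $\sigma_{v_l}-\sigma_z$ is zero, since the first nonzero one would be divisible by $3$ and have modulus at most $2$. This proves the claim.

(a) Only $U=S$ contributes to the block. The measured frequencies force $\sigma=1$ on $S$, hence on $\mathrm{An}(S)$. The remaining term is $F$.

(b) Here $G_S$ is connected, so $\sigma$ is constant on $\mathrm{An}(S)$. The constant $0$ gives $p_\theta^U$. The constants $\pm1$ require $S\subseteq U$ and give conjugate terms. For $+1$, the factors $\chi_v$ cancel. What remains is the network with factors $f_v$ on $\mathrm{An}(S)$ and the old factors on $\mathrm{An}(U)\setminus\mathrm{An}(S)$. Its value is $F$ when $U=S$, and defines $F_U$ otherwise. ∎

### A.2 Proof of Lemma 1

Put $\delta=c_0/(8mW_0)$. Mix the Fejér kernel with the uniform density:
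$$\psi_L(u)=\delta+(1-\delta)\sum_{|l|<L}(1-|l|/L)\,e(lu).$$
This is an even density with $\psi_L\ge\delta$ and $\|\psi_L\|\le L$. Its coefficients vanish for $|l|\ge L$ and lie in $[1-2\delta,1]$ for $|l|\le\delta L$.

Let $L_1=\lceil N/\delta\rceil$, $\beta_i=(2L_1)^{i-1}$ and $L_2=L_1\sum_i\beta_i$. The map $\xi\mapsto\beta\cdot\xi$ is injective on $|\xi|<L_1$. Choose one parent $\pi(v)$ for each non-root vertex, and set
$$y_z=y_{\pi(z)}+u_z,\qquad y_{x_i}=\beta_iy_{\pi(x_i)}+u_{x_i}.$$
The noises are independent, with density $\psi_{L_2}$ at latent vertices and $\psi_{L_1}$ at measured ones.

If the root has density $g$, then $\hat p_\theta(\xi)=\hat g(\beta\cdot\xi)\mu(\xi)$, where $\mu$ is a product of fewer than $m$ noise coefficients. The measured noises are evaluated at $\xi_i$ and the latent noises at partial sums of $\sum_i\beta_i\xi_i$. So $\mu$ is real and even, vanishes for $|\xi|\ge L_1$, and lies in $[1-2m\delta,1]$ for $|\xi|\le N$. Take
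$$g(y)=\sum_{|\xi|\le N}\frac{\hat q(\xi)}{\mu(\xi)}\,e\big((\beta\cdot\xi)y\big).$$
This function is real with integral one, and
$$|g(y)-q(\beta_1y,\dots,\beta_ny)|\le4m\delta W_0=c_0/2.$$
Hence $g\ge c_0/2\ge\delta$. Injectivity gives $p_\theta=q$. All kernel norms are at most $\max(L_2,2W_0)\le N^C$. ∎

### A.3 Proof of Lemma 2

Keep a current signed model and a list of centered networks, with the invariant
$$p_{\rm current}+2\operatorname{Re}\Big(\sum\text{values on the list}\Big)=p_\theta+\operatorname{Re}F.$$
Start with $\theta$ and the given networks, each with its value halved. At each step, remove one network. If its weight is nonzero, rescale its factors to equal norms without changing their product, and apply Lemma 5(b). Then add the networks with values $-F_U$ to the list.

Each step creates fewer than $2^n$ networks, all on strictly larger measured sets. So there are at most $n$ generations, and the list is empty after at most $J=J(n)$ steps. The degree grows by a factor depending only on $n$.

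While all kernel norms stay below $2W$, every listed network has weight at most $\eta(2W)^{mn}$. This is at most $\eta^{1/2}$ if $K\ge4mn$. Each step then changes a kernel by at most $2\eta^{1/(2m)}$. Since $\eta\le2^{-K}$, a large enough $K$ gives
$$2J\eta^{1/(2m)}\le\eta^{1/(4m)}\le1.$$
This bounds the total change, and by induction on the steps it keeps the norms below $2W$. ∎

### A.4 Proof of Lemma 3

Apply Lemma 4(b) to $\Psi$ with $I_x=\{N+1,\dots,2N\}$. The resulting network is centered, has degree at most $mN$, and has norms at most $N^{m+1}(mN+1)$. Multiply each factor by $a^{1/|\mathrm{An}(S)|}\le a^{1/m}$ and apply Lemma 5(a). ∎

### A.5 Proof of Theorem 1

**A conversion always exists.** Let $k=|Z^1(G)|$. In a tensor network on $G_S$, sum out the layers above the first. The latent arrays combine into a function on at most $N^k$ joint first-layer states, of modulus at most $N^m$. Use this as the root array of $H_S$. Every other latent vertex copies the state of a chosen parent. Every measured vertex evaluates its old array on the state of a chosen parent. So $\max(1,k)$ is a conversion exponent.

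**Upper bound.** Let $\tau$ be a conversion exponent and $\theta$ a model on $G$. Put $p_N=p_{P_N\theta}$. By (3), for all large $N_0$ the function $p_{N_0}$ satisfies Lemma 1 with $c_0,W_0$ independent of $N_0$. We obtain a model $\theta^0$ on $H$ with density $p_{N_0}$, kernels at least $\delta$, and norms at most $N_0^C$. Set
$$N_j=K^jN_0,\qquad\eta_j=E_\theta(N_{j-1}),\qquad W=N_0^C+1.$$

Telescope each term of (4). This writes $p_{N_j}-p_{N_{j-1}}$ as a sum of at most $m2^n$ values of centered networks on subgraphs $G_S$. Each has degree at most $N_j$ and weight $O(\eta_j)$. Convert each network of nonzero weight as follows.

1. Normalize its factors to norm one.
2. Apply Lemma 4(a) with $I_x=\{-nN_j,\dots,nN_j\}$. The full coefficient array lies in $\mathcal T_G^S(N',N',1)$, where $N'=mN_j+1$.
3. Apply Definition 3 and Lemma 4(b) to obtain a polynomial network on $H_S$ with the same value.
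4. Delete the terms of $y_x$-frequency zero from each measured factor. This centers the network and preserves its value, which has no such frequencies.
5. Restore the scalar removed in step 1.

The new network has degree at most $C_1N_j^\tau$ and weight at most $N_j^{C_1}\eta_j$, with $C_1$ independent of $j$ and $N_0$.

Since $E_\theta$ decays faster than every power, we can fix $N_0$ so large that
$$N_j^{C_1}\eta_j\le\eta_j^{1/2}\le W^{-K}\quad(j\ge1),\qquad\sum_{j\ge1}\eta_j^{1/(16m)}\le\delta/2.$$
Repeated use of Lemma 2 gives signed models $\theta^j$ on $H$ with
$$p_{\theta^j}=p_{N_j},\qquad\|\theta^j_v-\theta^{j-1}_v\|\le\eta_j^{1/(8m)}.$$
The changes sum to at most $\delta/2$, so the norms stay below $W$ and the kernels stay at least $\delta/2$. The degrees satisfy $D_j\le K\max(D_{j-1},C_1N_j^\tau)$. As $\tau\ge1$, induction gives $D_j\le C_2N_j^\tau$ with $C_2=\max(D_0,KC_1)$.

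The limit $\theta'$ has positive normalized kernels, and $p_{\theta'}=p_\theta$ by (3). Moreover,
$$E_{\theta'}(C_2N_j^\tau)\le\sum_{i>j}\eta_i^{1/(8m)}\le E_\theta(N_j)^{1/(16m)}.$$
So $\theta'$ is smooth. Given $\varepsilon$, take the least $j\ge0$ with $N_j\ge b_\theta(\varepsilon^{16m})$. Then
$$b_{\theta'}(\varepsilon)\le C_2(KN_0)^\tau\,b_\theta(\varepsilon^{16m})^\tau,$$
which proves (1) with $\kappa=\tau$.

**Lower bound.** Suppose $\kappa$ has the property in Definition 2 and $\kappa<\tau<\tau(G,H)$. For every $A$, the inclusion
$$\mathcal T_G^S(N,N,1)\subseteq\mathcal T_H^S(N,N^\tau,N^A)\tag{5}$$
fails for some $S$ and arbitrarily large $N$. Otherwise, the first conversion above would cover the finitely many remaining $N$, and $\tau$ would be a conversion exponent.

We construct signed models $\theta^j$ of finite degree on $G$. Start with uniform kernels $\theta^0$ and $h_0=1/4$. At step $j\ge1$, choose
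$$N_j\ge\max\{j,\ \deg\theta^{j-1},\ 2/h_{j-1}\},$$
a set $S_j$, and a tensor $\Psi_j$ that violates (5) with $A=m(c+j)+1$. Put $a_j=N_j^{-m(c+j)}$. Lemma 3 gives $\theta^j$ of degree at most $cN_j$ with
$$B_{S_j,N_j}(p_{\theta^j})=a_j\Psi_j,\qquad\|\theta^j_v-\theta^{j-1}_v\|\le N_j^{-j}\le h_{j-1}/2.$$

The tensor $a_j\Psi_j$ lies outside the compact set $\mathcal K_j=\mathcal T_H^{S_j}(N_j,N_j^\tau,N_j)$. Indeed, dividing one array by $a_j$ would otherwise put $\Psi_j$ in the right side of (5). Let $d_j>0$ be its distance from $\mathcal K_j$ in the maximum norm, and set
$$\varepsilon_j=\min(d_j/j,\ 1/2),\qquad h_j=\min(h_{j-1}/2,\ \varepsilon_j^j).$$

The limit $\theta$ satisfies $\|\theta_v-\theta^j_v\|\le h_j$ for all $j\ge0$. In particular, its kernels are at least $3/4$. The $j$th increment has degree at most $cN_j$ and norm at most $N_j^{-j}$, so the increments are summable in every $C^l$ norm. Thus $\theta$ is a model, and $b_\theta(\varepsilon_j^j)\le cN_j$.

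Let $\theta'$ and $C$ satisfy (1) for this $\theta$. For $j\ge C$,
$$M_j:=b_{\theta'}(\varepsilon_j)\le C(cN_j)^\kappa.$$
Since $\kappa<\tau$, Lemma 4(a) shows that $B_{S_j,N_j}(p_{P_{M_j}\theta'})\in\mathcal K_j$ for all large $j$. Apply (3) to the pairs $(P_{M_j}\theta',\theta')$ and $(\theta,\theta^j)$. This block is then within $C'\varepsilon_j$ of $a_j\Psi_j$, with $C'$ independent of $j$. So $d_j\le C'd_j/j$ for all large $j$, a contradiction. ∎

### A.6 Proof of Theorem 2

**(i)** On $G_\triangle$, take all latent arrays equal to one and all measured arrays equal to the identity. Group the indices as $(x_1,x_2),(x_3,x_4),(x_5,x_6)$. The resulting tensor is $\langle N,N,N\rangle$. Under the same grouping, a network on $H_\triangle$ with $M$ root states has rank at most $M$. Hence $\tau(G_\triangle,H_\triangle)\ge\omega$.

Conversely, let $\tau>\omega$. Choose $Q\ge2$ and a decomposition of $\langle Q,Q,Q\rangle$ with at most $Q^\tau$ terms. Taking tensor powers and restricting indices gives, for every $N\ge2$,
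$$\mathbf 1\{\alpha_2=\alpha_3,\ \alpha_4=\alpha_5,\ \alpha_6=\alpha_1\}=\sum_{w=1}^{R}\prod_{i=1}^3\Gamma_i(\alpha_{2i-1},\alpha_{2i},w),\qquad\alpha\in[N]^6,$$
with $R\le(QN)^\tau$ and entries bounded by a fixed power of $N$.

Given a network on $G_\triangle$, give the root of $H_\triangle$ the state $w$ and the array $1$. Give $u_i$ the state $(\alpha_{2i-1},\alpha_{2i})$ and the array $\Gamma_i\,A_{z_i}(\alpha_{2i})$. Let $x_l$ evaluate its old array at $\alpha_l$. This reproduces the tensor with $O(N^\tau)$ states, since $\tau>2$.

For $S\ne X$, give each absent $z_i$ the indicator of one state and omit the absent measured arrays. Then sum each absent $u_i$ into the root array. The entries stay polynomially bounded. So $\tau$ is a conversion exponent, and Theorem 1 proves (i).

**(ii)** We have $\varphi(u)=\sum_l4^{-|l|}e(lu)$. So $p^*$ arises on $G_\triangle$ from uniform latent variables and additive noises with Fourier coefficients $2^{-|l|}$. This model has order one, which gives $t^*\le\omega$.

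Now let a model of order $t$ on $H_\triangle$ have density $p^*$. Consider the frequencies with $\xi_2,\xi_4,\xi_6\in[1,N]$ and $\xi_1,\xi_3,\xi_5\in[-N,-1]$. On this block, $4^{\xi_2+\xi_4+\xi_6}\hat p^*(\xi)$ is $\langle N,N,N\rangle$.

By (3), truncating the model at a degree $O(N^t)$ changes its density by at most $4^{-4N}$ in norm. Apply Lemma 4(a), sum out the $u_i$, and rescale. We obtain a sum $\Psi$ of $R=O(N^t)$ rank-one tensors, with coefficients of size $2^{O(N)}$, that is within $4^{-N}$ of $\langle N,N,N\rangle$ entrywise. Round the real and imaginary parts of the coefficients to $O(N)$ bits, keeping the error below $2\cdot4^{-N}$. A flattening of $\langle N,N,N\rangle$ has $N^2$ singular values equal to $\sqrt N$, so $R\ge N^2$ for large $N$.

Fix $l$ and put $d=N^l$. The tensor $\Psi^{\otimes l}$ is within $O_l(4^{-N})$ of $\langle d,d,d\rangle$ entrywise. On $0/1$ matrices, its bilinear map therefore computes each entry of the product with error $O_l(d^44^{-N})$. For large $N$ this is below $1/2$, so rounding gives the exact product.

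The map consists of $R^l$ multiplications and three linear maps, each the $l$th Kronecker power of a matrix with at most $R$ rows and columns. Applying one Kronecker factor at a time takes $O_l(R^{l+1})$ operations on $O_l(N)$-bit numbers. The circuit has size
$$O_l(N^{t(l+1)+2})=O_l(d^{\,t+(t+2)/l}).$$
Padding handles other values of $d$. Letting $l\to\infty$ gives $\omega_{\rm bit}\le t$. ∎

### A.7 Proof of Proposition 1

**(i)** By (3), truncation at a degree $M=O(\log^t(1/\varepsilon))$ changes the coefficient matrix by at most $\varepsilon$ in operator norm. By Lemma 4(a), the truncated matrix is a flattening of a tensor network on $H_{S\cup T}$ with at most $mM+1$ states per vertex.

Fix the states on a minimum cut. Each family $\{v\}\cup\mathrm{Pa}(v)$ is a clique of the moral graph, so each array now depends on at most one component of the remaining graph. No component meets both $S$ and $T$. Each assignment to the cut therefore contributes a matrix of rank at most one. Hence $\nu_p(\varepsilon)\le(mM+1)^{r_H(S,T)}$, which proves (i).

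**(ii)** The space $\mathcal B_s(G)$ is an open subset of a closed affine subspace of a Banach space, so it is a Baire space. Its elements have order $s$, and those of finite degree are dense.

Fix $S,T$ and put $r=r_G(S,T)$. By (i), we need only prove $\gamma\ge sr$, and may assume $r\ge1$. Menger's theorem gives $r$ disjoint $S$–$T$ paths in the moral graph, each with latent interior. Start with all arrays equal to one. For each path edge, choose a family containing it, and multiply that array by the indicator that the two endpoints have equal states. Pin every vertex outside the paths to one state through its own array. The resulting $\Psi_N\in\mathcal T_G^{S\cup T}(N,N,1)$ flattens to an identity matrix of size $N^r$, padded with zeros.

Put $a_N=\exp(-m(c+1)N^{1/s})$. Let $\mathcal U_l$ be the set of models whose $N^r$th singular value exceeds $a_N/2$ for some $N\ge l$. This set is open by (3).

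To see that it is dense, plant $a_N\Psi_N$ in a model of finite degree using Lemma 3. The change in $\|\cdot\|_s$ is at most
$$N^c\,a_N^{1/m}\exp\big((cN)^{1/s}\big)\le N^c\exp(-N^{1/s})\longrightarrow0.$$
For large $N$ the result is positive. It lies in $\mathcal U_l$ because its coefficient matrix contains $a_N$ times an identity of size $N^r$.

On $\bigcap_l\mathcal U_l$ we have $\nu_p(a_N/2)\ge N^r$ for infinitely many $N$, so $\gamma\ge sr$. Intersecting over the finitely many pairs $S,T$ completes the proof. ∎

### A.8 Proof of Theorem 3

**(i)** Theorem 1 shows that every rooted hierarchy fits at order $ks$. Let $S$ contain one pure child of each first-layer variable, and let $T$ contain another. Then $r_G(S,T)=k$, while $r_{\rm star}(S,T)=1$. So (2) forces $t\ge ks$.

**(ii)** By (2) and integrality,
$$r_H(S,T)\le\Delta\quad\Longrightarrow\quad r_G(S,T)\le r_H(S,T).\tag{6}$$
We show by induction on the number of measured variables that (6) implies containment. With one measured variable, neither graph has latent variables. Otherwise, write $r(S)=r(S,X\setminus S)$. Two facts hold in every hierarchy.

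- A measured $x$ has a parent if and only if $r(\{x\})\ge1$. This is because a parent has a pure child other than $x$.
- Measured variables $x\ne x'$ that both have parents are pure children of one latent variable if and only if $r(\{x,x'\})\le1$. If they are, their parent is a cut. If they are not, choose distinct parents $z$ of $x$ and $z'$ of $x'$. Each has a pure child outside $\{x,x'\}$, which gives two disjoint paths.

Since $G$ is rooted, the first fact and (6) show that every measured variable has a parent in both graphs. By the second fact, the pure children of any $u\in Z^1(H)$ are pure children of a single $\phi(u)\in Z^1(G)$. The map $\phi$ is injective, since otherwise some latent variable of $G$ would have at least four pure children.

We claim that $\mathrm{Pa}_G(x)\subseteq\phi(\mathrm{Pa}_H(x))$ for every $x\in X$. This is clear if $x$ is pure in $H$. Otherwise, put $P=\mathrm{Pa}_H(x)$ and choose distinct pure children $x_u,x'_u$ in $H$ of each $u\in P$. Let $S=\{x\}\cup\{x_u:u\in P\}$. The set $P$ is a cut, so $r_H(S)\le|P|\le\Delta$.

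In $G$ there are $|P|$ disjoint paths $x_u-\phi(u)-x'_u$. A parent $z\notin\phi(P)$ of $x$ would give one more, from $x$ through $z$ to a pure child of $z$ other than $x$. This contradicts (6) and proves the claim.

The claim also shows that $\phi$ is onto. Identify the two first layers through $\phi$. Then $H$ contains every edge of $G$ into $X$.

Now delete $X$ and regard the first layer as measured. This gives hierarchies $G',H'$ with the same structural hypotheses. Choose for each first-layer variable a child that is pure in both graphs. Replacing first-layer variables by these children only attaches pendant vertices to the ancestral moral graphs, so it preserves the maximum number of disjoint paths. Thus (6) holds for $G',H'$, and induction applies.

**(iii)** For $\Delta=1$, let $G$ be the balanced binary tree with four leaves and let $H$ be the star. Apply (i) and Theorem 1.

For $\Delta\ge2$, build $G$ as follows.

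- The second layer is $w_1,\dots,w_\Delta$. These are the leaves of a tree of uniform depth whose internal vertices have two or three children. Such a tree is obtained by repeatedly grouping vertices into pairs and triples.
- The first layer has two pure children of each $w_l$. It also has variables $z_0,\dots,z_\Delta$, each with all the $w_l$ as parents.
- Each first-layer variable has two pure measured children. One more measured variable $x_*$ has parents $z_0,\dots,z_\Delta$.

Then $G$ satisfies the hypotheses of (ii) and $n=6\Delta+3$. Let $H$ be $G$ without the edge $z_0\to x_*$. Its maximum in-degree is $\Delta$.

We show that $1+1/\Delta$ is a conversion exponent. If $x_*\notin S$, then $G_S=H_S$. Otherwise, $H_S$ contains every $w_l$ and $z_1,\dots,z_\Delta$. Put $M=\lceil N^{1/\Delta}\rceil$. Pad the states of $z_0$ with zero entries, and write them as strings $(d_1,\dots,d_\Delta)\in[M]^\Delta$. Modify the network in four steps.

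1. For $1\le l\le\Delta$, append a digit $d_l$ to the states of $w_l$ and $z_l$. The array of $z_l$ forces the two copies to agree.
2. Multiply the array of $z_1$ by the old array of $z_0$, evaluated at $(d_1,\dots,d_\Delta)$. This is allowed because every $w_l$ is a parent of $z_1$.
3. Let $x_*$ read the old state of $z_0$ from the digits of its remaining parents.
4. If $z_0$ belongs to $H_S$, replace its array by the indicator that its state is $(d_1,\dots,d_\Delta)$.

All other arrays ignore the digits. The tensor is unchanged, the entries have modulus at most one, and each vertex has $O(N^{1+1/\Delta})$ states.

By Theorem 1, $H$ fits at order $(1+1/\Delta)s$ and $\kappa(G,H)\le1+1/\Delta$. Since $H$ has fewer edges than $G$, it does not contain $G$. Part (ii), applied to a model given by Proposition 1(ii), yields the reverse inequality. ∎
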